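\documentclass[letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Dmin}{D_{\min}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title{Equal-Power Sequential Change Detection\\ and the Fisher--Rao Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When a signal switches between Gaussian distributions with different means and variances, it is convenient to have a detector with the same power against a change and against its reverse. This was the motivation for the Data-Adaptive Symmetric CUSUM (DAS-CUSUM) of Ahad, Davenport, and Xie. We ask how fast a detector with this property can be. Classical theory limits it to the smaller of the two Kullback--Leibler (KL) divergences. We show that the true limit is set by the Fisher--Rao distance. At false alarm rate $1/\gamma$, the optimal expected detection delay is $(1+o(1))\log\gamma/I$, where $G\le I\le\min\{2G,\,G+\frac12\}$, $G=\log\cosh\rho$, and $\sqrt2\rho$ is the Fisher--Rao distance between the two distributions. Neither the factor $2$ nor the constant $\frac12$ can be improved. The number $I$ equals the smaller KL divergence if and only if the mean does not change. For a large shift of the mean by $d$ standard deviations, both KL divergences are $d^2/2$, but $I=2\log(d/2)+\frac12+o(1)$. A single procedure attains the optimal delay for all changes, and a simple recursive one comes within a factor of two. The upper bounds on the detection rate persist when the two powers agree only up to a factor $\gamma^{o(1)}$.
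\end{abstract}

\section{Introduction}\label{sec:intro}

A sequential change detector reads observations $x_1,x_2,\ldots$ and should raise an alarm soon after their distribution moves from $\theta_0$ to $\theta_1$. If false alarms are allowed about once in $\gamma$ observations, the best expected detection delay (EDD) is asymptotically $\log\gamma/D(\theta_1\|\theta_0)$, where $D$ is the Kullback--Leibler (KL) divergence \cite{lorden,lai}. This divergence is not symmetric. An increase in variance, for example, is found sooner than the decrease that undoes it.

Ahad, Davenport, and Xie \cite{adx} point out that this is a practical difficulty when one threshold has to serve for many successive changes in mean and variance. They ask for a procedure whose power against a change from $\theta_0$ to $\theta_1$ is similar to its power against a change from $\theta_1$ to $\theta_0$. Their DAS-CUSUM approaches this goal by making the \emph{mean} of each increment approximately symmetric. Their paper suggests a question that does not seem to have been considered: if the \emph{power} itself must be the same in the two directions, how small can the delay be?

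The natural guess is $\log\gamma/\Dmin$, where $\Dmin$ is the smaller of the two KL divergences. The easy direction would be slowed down to match the hard one, and a pure shift of the mean would cost nothing. In this work we prove that the guess is right for pure changes of variance and wrong for every other Gaussian change. The correct information number lies within a factor of $2$, and within an additive $\frac12$, of a function of the Fisher--Rao distance. For large shifts of the mean it is only logarithmic in the KL divergence. The reason is that symmetry ties together detectors that are tuned to different pre-change distributions. A detector that watches a narrow distribution inherits the limitations of one that watches a wide distribution.

Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:problem} formalizes the question. Section~\ref{sec:procedure} describes a simple, exactly symmetric procedure. Section~\ref{sec:theory} states the results and outlines the argument, and Section~\ref{sec:examples} evaluates the bounds on examples. Complete proofs are in the Appendix.

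\section{Related work}\label{sec:related}

CUSUM \cite{page} attains the delay $\log\gamma/D(\theta_1\|\theta_0)$, and the matching lower bound is due to Lorden \cite{lorden}; see also Lai \cite{lai}. The same first-order delay is attainable when the post-change parameter is unknown \cite{lai,xmx}, and, for sufficiently late changes, when both Gaussian distributions are unknown \cite{saha}. None of these works imposes symmetry. Applied in both directions, they give the lower bound $\log\gamma/\Dmin$ for a symmetric procedure. We know of no stronger bound in the literature.

Symmetrized statistics go back to Basseville and Benveniste \cite{bb}, and symmetric divergences between two windows are common in machine learning \cite{liu}. The closest work is \cite{adx}, which gives an asymptotic EDD formula in terms of the sum of the two KL divergences. We do not use that formula. With the recommended drift its denominator grows like the square root of the window size, so for a large fixed window it falls below Lorden's bound as $\gamma\to\infty$. None of these papers gives a lower bound for the class of symmetric procedures.

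In fixed-sample testing, Paindaveine \cite{pain} studies optimal two-sided tests whose power function is symmetric about one fixed null value. Our constraint is different because it exchanges the null and the alternative. Our treatment of variance changes is related to the problem of making a random variable symmetric by adding independent noise \cite{kagan}.

Several of our tools are standard. The statistic in Section~\ref{sec:procedure} is the two-sample likelihood ratio of Pearson and Neyman \cite{pn}. Its growth rate is the Gaussian counterpart of the Jensen--Shannon rate of Gutman's test \cite{gutman,ztm}. Feeding a CUSUM with reference samples is the idea of the kernel CUSUM \cite{flynn}, and our false alarm bound is the usual one for e-detectors \cite{shin}. Converse results for two-sample tests do not apply to our problem, because our detectors know $\theta_0$ exactly. They can in fact beat the two-sample rate, and we determine by how much at most.

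\section{Problem statement}\label{sec:problem}

Let $\theta=(\mu,\sigma^2)$ range over all univariate Gaussian distributions, with densities $f_\theta$. Under $\Prob_\theta$ the observations are i.i.d.\ with density $f_\theta$. A \emph{procedure} is a family $T=(T_\theta)$ of stopping times, possibly randomized, where $T_\theta$ is used when the pre-change distribution is $\theta$. No invariance or regularity in $\theta$ is assumed. As in the analysis of \cite{adx}, the pre-change distribution is known, the average run length (ARL) is $\E_\theta[T_\theta]$, and the EDD for a change from $\theta_0$ to $\theta_1$ is $\E_{\theta_1}[T_{\theta_0}]$. We require
\begin{equation}\label{eq:fa}
\E_\theta[T_\theta]\ge\gamma\quad\text{and}\quad \Prob_\theta(T_\theta\le n)\le n/\gamma\qquad\text{for all }\theta\text{ and }n .
\end{equation}
CUSUM with threshold $\log\gamma$ satisfies both conditions. The second one, discussed at length in \cite{ramdas}, excludes rules that nearly always stop at once and otherwise wait for a very long time. Our upper bounds on delay also hold for Lorden's worst-case delay, in which the conditional expected delay is maximized over the change time and the pre-change history.

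\subsection{Symmetry of power}

We call $T$ \emph{symmetric} if its power by every deadline is the same in both directions:
\begin{equation}\label{eq:sym}
\Prob_{\theta_1}(T_{\theta_0}\le n)=\Prob_{\theta_0}(T_{\theta_1}\le n)\qquad\text{for all }\theta_0,\theta_1\text{ and }n .
\end{equation}
For a general procedure, the \emph{asymmetry} $K(T)\in[1,\infty]$ is the supremum of the ratio of the two sides of \eqref{eq:sym}, with $0/0=1$.

A \emph{test} of length $n$ is a family $\phi=(\phi_\theta)$ of measurable functions $\R^n\to[0,1]$, which give the probability of rejecting $\theta$. Its power and level are
\[
\beta_\phi(\theta_0,\theta_1)=\E_{\theta_1}[\phi_{\theta_0}],\qquad \alpha_\phi=\sup_\theta\beta_\phi(\theta,\theta).
\]
We ignore tests of level zero, since their power vanishes identically. A test is symmetric if $\beta_\phi$ is a symmetric function. The \emph{symmetric information} is
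\begin{equation}\label{eq:I}
I(\theta_0,\theta_1)=\limsup_{n\to\infty}\ \frac1n\sup_\phi\ \beta_\phi(\theta_0,\theta_1)\log\frac1{\alpha_\phi},
\end{equation}
where the supremum is over symmetric tests of length $n$. In particular, $I\ge r$ if there are symmetric tests of lengths $n\to\infty$ with power tending to one and level at most $e^{-nr+o(n)}$.

\subsection{Measures of the size of a change}

Write $\Delta=\mu_1-\mu_0$ and $h(v)=v-1-\log v$. Then
\[
D(\theta_1\|\theta_0)=\frac12h\Big(\frac{\sigma_1^2}{\sigma_0^2}\Big)+\frac{\Delta^2}{2\sigma_0^2},\qquad
\Dmin=\min\{D(\theta_1\|\theta_0),D(\theta_0\|\theta_1)\}.
\]
The Fisher information metric makes the Gaussian family a hyperbolic plane \cite{costa}. If $\sqrt2\rho$ is the geodesic (Fisher--Rao) distance between $\theta_0$ and $\theta_1$, then
\begin{equation}\label{eq:G}
G(\theta_0,\theta_1):=\log\frac{\sigma_0^2+\sigma_1^2+\Delta^2/2}{2\sigma_0\sigma_1}=\log\cosh\rho .
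\end{equation}
The proofs use only the first expression. We omit the arguments of $I$ and $G$ when they are $(\theta_0,\theta_1)$.

\section{An exactly symmetric CUSUM}\label{sec:procedure}

\subsection{Shadow samples}

A detector knows $\theta_0$ exactly but sees $\theta_1$ only through data. The simplest way to treat the two alike is to simulate data from $\theta_0$. Divide the stream into disjoint blocks $x^{(1)},x^{(2)},\ldots$ of $w\ge3$ observations. For each block, draw an independent \emph{shadow sample} $y^{(j)}$ of size $w$ from $\theta_0$. For a sample $x$, let $\hat\theta(x)=(\bar x,\hat\sigma^2(x))$ be the maximum likelihood estimate.

\subsection{Proposed procedure}

The \emph{shadow CUSUM} uses the increments
\begin{equation}\label{eq:incr}
s_j=(w-2)\,G\big(\hat\theta(y^{(j)}),\hat\theta(x^{(j)})\big)-\log(2w)
\end{equation}
in the recursion
\begin{equation}\label{eq:cusum}
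S_0=0,\qquad S_j=(S_{j-1})^++s_j,\qquad T_{\theta_0}=w\cdot\min\{j\ge1:S_j\ge\log\gamma\}.
\end{equation}
Exchanging $\theta_0$ and $\theta_1$ exchanges the distributions of the two samples, which leaves the distribution of $s_j$ unchanged. So \eqref{eq:sym} holds for every $w$. The threshold and the drift term $\log(2w)$ depend on neither distribution, and the cost per observation is constant.

\section{Theoretical results: EDD versus ARL}\label{sec:theory}

Throughout, $\theta_0\ne\theta_1$. The first result shows that $I$ plays the role for symmetric procedures that the KL divergence plays for unrestricted ones.

\begin{theorem}\label{thm:delay}
Let $\gamma\to\infty$.
\begin{enumerate}
\item[(i)] Any symmetric procedures $T^\gamma$ satisfying \eqref{eq:fa} have $\E_{\theta_1}[T^\gamma_{\theta_0}]\ge(1-o(1))\log\gamma/I$.
\item[(ii)] There is one family of symmetric procedures $T^\gamma$ satisfying \eqref{eq:fa} whose EDD and worst-case delay are $(1+o(1))\log\gamma/I$ for every pair $\theta_0\ne\theta_1$.
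\end{enumerate}
\end{theorem}

The main result describes $I$.

\begin{theorem}\label{thm:main}
For every Gaussian change,
\[
G\ \le\ I\ \le\ \min\{2G,\ G+\tfrac12,\ \Dmin\}.
\]
Each of the three upper bounds is sharp:
\begin{enumerate}
\item[(a)] $I/G\to2$ as $\rho\to0$, uniformly in the direction of the change.
\item[(b)] If $\Delta\neq0$, then $I\ge G+\frac12-\log\big(1+2(\sigma_0^2+\sigma_1^2)/\Delta^2\big)$.
\item[(c)] $I=\Dmin$ if and only if $\mu_0=\mu_1$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:mean}
If $\sigma_0=\sigma_1$ and $d=|\Delta|/\sigma_0$, then
\[
\log(d^2/4)+\tfrac12\ \le\ I\ \le\ \log(1+d^2/4)+\tfrac12 ,
\]
although both KL divergences equal $d^2/2$.
\end{corollary}

\begin{corollary}\label{cor:shadow}
The shadow CUSUM satisfies \eqref{eq:fa} for all $w\ge3$ and $\gamma>1$. If $w\to\infty$ and $w=o(\log\gamma)$, its EDD and worst-case delay are at most $(1+o(1))\log\gamma/G$. Asymptotically, this exceeds the optimal delay of a symmetric procedure by a factor of at most $\min\{2,\,1+1/(2G)\}$.
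\end{corollary}

The loss does not come from insisting on exact equality in \eqref{eq:sym}.

\begin{theorem}\label{thm:robust}
There is a number $U=U(\theta_0,\theta_1)$, defined in \eqref{eq:U}, such that $I\le U\le\min\{2G,G+\frac12,\Dmin\}$, $U<\Dmin$ when $\mu_0\ne\mu_1$, and the following holds. If arbitrary procedures $T^\gamma$ satisfy \eqref{eq:fa} and
\[
\limsup_{\gamma\to\infty}\frac{\E_{\theta_1}[T^\gamma_{\theta_0}]}{\log\gamma}<\frac1U,
\]
then $K(T^\gamma)\ge\gamma^{c}$ for some $c>0$ and all large $\gamma$.
\end{theorem}

\begin{remark}
The lower bounds on delay use symmetry of the power even where the power is small. These small probabilities are the false alarm probabilities of a detector whose baseline is misspecified. Equality of the two \emph{mean} delays is a weaker requirement than \eqref{eq:sym}, and we do not claim our bounds under it.
\end{remark}

\begin{remark}
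Like the EDD, condition \eqref{eq:sym} refers to a change at the start of monitoring. The lower bounds on delay therefore also apply to procedures that are symmetric at every change time. The shadow CUSUM is symmetric for a change at any block boundary, because its pre-change increments have a distribution free of $\theta_0$. We do not claim exact symmetry for a change inside a block.
\end{remark}

\subsection{Comparison to CUSUM results}

Theorem~\ref{thm:main} strictly improves the classical lower bound $\log\gamma/\Dmin$ whenever the mean changes, and Corollary~\ref{cor:mean} shows that the improvement is by an unbounded factor. For small changes, both KL divergences are asymptotic to $2G$, so symmetry is asymptotically free. By Theorem~\ref{thm:robust}, a procedure that matches the first-order delay of CUSUM for even one change with $\mu_0\ne\mu_1$ has asymmetry at least a power of $\gamma$.

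If the variance is known and fixed, two-sided CUSUM satisfies \eqref{eq:sym} by reflection and has rate $d^2/2$. Corollary~\ref{cor:mean} thus shows that requiring symmetry over the full mean and variance family slows the detection of shifts in which the variance does not move at all.

\subsection{Sketch of the proof}\label{sec:sketch}

The upper bounds on $I$ pass through a third distribution $\theta$, typically wide enough to cover both $\theta_0$ and $\theta_1$:
\[
\beta(\theta_0,\theta_1)\ \longrightarrow\ \beta(\theta_0,\theta)=\beta(\theta,\theta_0)\ \longrightarrow\ \beta(\theta,\theta).
\]
Each arrow changes only the distribution of the data, so its cost is controlled by a divergence. For $0<\kappa<1$, let
\[
D_\kappa(\theta'\|\theta)=\frac{1-\kappa}{\kappa}\log\E_\theta\Big[\big(f_{\theta'}(x_1)/f_\theta(x_1)\big)^{1/(1-\kappa)}\Big]
\]
be the R\'enyi divergence of order $1/(1-\kappa)$, and put
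\begin{equation}\label{eq:U}
U=\min_{i\in\{0,1\}}\ \inf_{\theta,\ 0<\kappa<1}\Big\{D_\kappa(\theta_i\|\theta)+\frac1\kappa D(\theta_{1-i}\|\theta)\Big\}.
\end{equation}

\begin{lemma}\label{lem:pivot}
For every $r>U$ there is $c>0$, depending only on $r,\theta_0,\theta_1$, with the following property. If $K\ge1$ and a test of length $n$ and level $\alpha$ satisfies $\beta(\theta,\theta')\le K\beta(\theta',\theta)$ for all $\theta,\theta'$, then
\[
\beta(\theta_0,\theta_1)\le K^2(\alpha e^{nr})^c .
\]
Consequently $I\le U$.
\end{lemma}

\begin{lemma}\label{lem:U}
$U\le\min\{2G,G+\frac12,\Dmin\}$, and $U<\Dmin$ if $\Delta\ne0$.
\end{lemma}

These lemmas and Theorem~\ref{thm:robust} are proved in Appendix~A. Appendix~B proves $I\ge G$ and Corollary~\ref{cor:shadow}.

Sharpness requires symmetric tests that avoid the noise of the shadow sample, and each regime has its own construction. For small changes (Appendix~C), we average a \emph{signed} two-sample kernel over the shadow sample, choosing the kernel so that the average is a probability. For large shifts (Appendix~D), we simulate the mean but not the variance. For changes of variance (Appendix~E), an integral of a Bessel function exactly mirrors the power of the chi-square test. Together these results prove Theorem~\ref{thm:main}. Corollary~\ref{cor:mean} is the case $\sigma_0=\sigma_1$ of part~(b) and the bound $I\le G+\frac12$. Theorem~\ref{thm:delay} is proved last, in Appendix~F.

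\section{Numerical examples}\label{sec:examples}

Table~\ref{tab} evaluates Theorem~\ref{thm:main} from the closed-form expressions; no simulation is involved. The second and third pairs appear in \cite{adx}. For the third pair, any symmetric procedure is asymptotically more than $4$ times slower than CUSUM in the hard direction and more than $13$ times slower in the easy one.

\begin{table}[h]
\centering
\caption{Information per observation. The second argument of $\N$ is the variance.}\label{tab}
\medskip
\begin{tabular}{llcccc}
\toprule
$\theta_0$&$\theta_1$&$D(\theta_1\|\theta_0)$&$D(\theta_0\|\theta_1)$&$G$&$I$\\
\midrule
$\N(0,1)$&$\N(0,4)$&0.807&0.318&0.223&0.318\\
$\N(1,1)$&$\N(2,2)$&0.653&0.347&0.213&$[0.213,\ 0.347]$\\
$\N(1,1)$&$\N(10,3)$&40.95&13.72&2.553&$[2.958,\ 3.054]$\\
$\N(0,1)$&$\N(20,1)$&200&200&4.615&$[5.105,\ 5.116]$\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}

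A detector with equal power in both directions gathers evidence at a rate governed by the Fisher--Rao distance. Exact knowledge of the pre-change distribution improves on the two-sample rate $G$ by at most a factor of two, and by at most half a nat per observation. We have found the optimal rate exactly for changes of variance, and asymptotically for small changes and for large shifts of the mean. We do not have a closed form for $I$ at the remaining pairs, and the optimal procedure of Theorem~\ref{thm:delay}(ii), unlike the shadow CUSUM, is not explicit.

\section*{Appendix}

\subsection*{A: Upper bounds on the symmetric information}

\subsubsection*{Proof of Lemma~\ref{lem:pivot}}

For $\theta=(\mu,u)$ with $u>\kappa\sigma_0^2$, a Gaussian integral gives
\begin{equation}\label{eq:renyi}
2D_\kappa(\theta_0\|\theta)=\log\frac u{\sigma_0^2}+\frac{1-\kappa}\kappa\log\frac{(1-\kappa)u}{u-\kappa\sigma_0^2}+\frac{(\mu-\mu_0)^2}{u-\kappa\sigma_0^2}.
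\end{equation}
In particular, $D_\kappa\to D$ as $\kappa\downarrow0$. For $g:\R^n\to[0,1]$, H\"older's inequality and $g^{1/\kappa}\le g$ give the standard bound (see, e.g., \cite{mironov})
\begin{equation}\label{eq:holder}
\E_{\theta'}[g]\le\big(e^{nD_\kappa(\theta'\|\theta)}\,\E_\theta[g]\big)^\kappa .
\end{equation}
Suppose that the minimum in \eqref{eq:U} is attained at $i=0$. Choose $\theta$ and $\kappa$, and then a small $\kappa'$, so that $D_\kappa(\theta_0\|\theta)+D_{\kappa'}(\theta_1\|\theta)/\kappa<r$. Applying \eqref{eq:holder} to $\phi_{\theta_0}$ and to $\phi_\theta$ yields
\[
\beta(\theta_0,\theta_1)\le\big(e^{nD_{\kappa'}(\theta_1\|\theta)}\beta(\theta_0,\theta)\big)^{\kappa'},\qquad
\beta(\theta_0,\theta)\le K\beta(\theta,\theta_0)\le K\big(e^{nD_\kappa(\theta_0\|\theta)}\alpha\big)^\kappa .
\]
Hence $\beta(\theta_0,\theta_1)\le K(\alpha e^{nr})^c$ with $c=\kappa\kappa'$. If the minimum is at $i=1$, this bounds $\beta(\theta_1,\theta_0)$, and we lose one more factor $K$.

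When $K=1$, the bound gives $\beta\log(1/\alpha)\le nr+c^{-1}\beta\log(1/\beta)\le nr+1/c$ for $\beta=\beta(\theta_0,\theta_1)$. So $I\le r$ for every $r>U$. \qed

\subsubsection*{Proof of Lemma~\ref{lem:U}}

Take $i=0$ in \eqref{eq:U}, insert \eqref{eq:renyi}, and minimize the resulting quadratic in $\mu$. For $u>\kappa\sigma_0^2$ we obtain
\[
2U\le F(\kappa,u):=\frac1\kappa h\Big(\frac{\sigma_1^2}u\Big)+\log\frac u{\sigma_0^2}+\frac{1-\kappa}\kappa\log\frac{(1-\kappa)u}{u-\kappa\sigma_0^2}+\frac{\Delta^2}{u+\kappa(u-\sigma_0^2)}.
\]
If $u\ge\sigma_0^2$, the third term tends to zero as $\kappa\uparrow1$, and we write $F(1,u)$ for the limit. Since $U$, $G$ and $\Dmin$ are symmetric and scale invariant, we may relabel and rescale the pair in each step below.

\paragraph{Comparison with $\Dmin$.}
Scale so that $\sigma_1^2=1$ and $\sigma_0^2=v$. With $u=1+c\kappa$ and $\kappa\downarrow0$, the four terms of $F$ are, up to $O(\kappa^2)$,
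\[
\frac{c^2\kappa}2,\qquad -\log v+c\kappa,\qquad v-1+\kappa\Big(\frac{(1-v)^2}2-cv\Big),\qquad \Delta^2-\kappa\Delta^2(c+1-v).
\]
Their sum is $2D(\theta_0\|\theta_1)+\kappa\big[\frac12(c+1-v)^2-\Delta^2(c+1-v)\big]$. The choice $c=\Delta^2+v-1$ gives
\[
2U\le2D(\theta_0\|\theta_1)-\tfrac12\kappa\Delta^4+O(\kappa^2).
\]
This holds for both labelings. So $U\le\Dmin$, with strict inequality if $\Delta\ne0$.

For the other two bounds, arrange that $\sigma_0^2=1$ and $\sigma_1^2=v\le1$. Put $\delta=\Delta^2/4$ and $\bar u=(1+v)/2+\delta$. Then
\[
2G=2\log\bar u-\log v,\qquad F(1,u)=\frac vu-1+2\log u-\log v+\frac{4\delta}{2u-1}.
\]

\paragraph{Comparison with $G+\frac12$.}
We have $4\delta=4\bar u-2-2v$. If $\bar u\ge1$, then
\[
F(1,\bar u)-2G=1+\frac v{\bar u}-\frac{2v}{2\bar u-1}\le1 .
\]
Otherwise $\frac12<\bar u<1$, and $F(1,1)-2G\le4\bar u-3-2\log\bar u$. The right side is convex in $\bar u$ and equals $2\log2-1$ and $1$ at the endpoints. So $2U\le2G+1$ in both cases.

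\paragraph{Comparison with $2G$.}
We use $\log(1+t)\ge2t/(2+t)$ for $t\ge0$. Suppose first that $\delta\le1-v$. Then
\[
4G-F(1,1)=\Big[4\log\frac{1+v}2-\log v-v+1\Big]+4\Big[\log\Big(1+\frac{2\delta}{1+v}\Big)-\delta\Big].
\]
The first bracket vanishes at $v=1$ and has derivative $-(1-v)^2/(v(1+v))$, so it is nonnegative. The second is at least $2\delta/(1+v+\delta)-\delta\ge0$.

Suppose next that $\delta>1-v$. Put $u=1+\delta$ and $t=(1-v)/u$, so that $0\le t<\delta/u<1$ and $\bar u=u(1-t/2)$. Then
\[
F(\tfrac12,u)=2\Big(\frac vu-1\Big)+4\log u-2\log v-\log(1+2\delta)+\frac{8\delta}{2+3\delta},
\]
and, because $1-v/u=t+\delta/u$,
\[
4G-F(\tfrac12,u)=\big[4\log(1-t/2)+2t\big]+\Big[\frac{2\delta}u+\log(1+2\delta)-\frac{8\delta}{2+3\delta}\Big].
\]
Since $\log(1-y)\ge-y-y^2$ on $[0,\frac12]$, the first bracket is at least $-t^2\ge-\delta^2/u^2$. Since $\log(1+2\delta)\ge2\delta/u$, the second is at least $4\delta^2/(u(2+3\delta))\ge\frac43\delta^2/u^2$. So $2U\le4G$ in both cases. \qed

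\subsubsection*{Proof of Theorem~\ref{thm:robust}}

The inequalities for $U$ are in the two lemmas. Choose $r>U$ and $0<a<a'<1/r$ such that the EDD is at most $a\log\gamma$ for large $\gamma$. Let $n=\lceil a'\log\gamma\rceil$, and consider the test that rejects $\theta$ when $T^\gamma_\theta\le n$. Its level is at most $n/\gamma$. By Markov's inequality, its power at $(\theta_0,\theta_1)$ is at least $1-a/a'$. If $K(T^\gamma)$ is finite, Lemma~\ref{lem:pivot} gives
\[
K(T^\gamma)^2\ge\Big(1-\frac a{a'}\Big)\Big(\frac{\gamma^{1-a'r}}{ne^r}\Big)^{c}.
\]
The right side eventually exceeds a fixed positive power of $\gamma$. \qed

\subsection*{B: The shadow CUSUM and the bound $I\ge G$}

\subsubsection*{Standard bounds for a block CUSUM}

Consider \eqref{eq:cusum} with any increments that are computed by one fixed rule from successive blocks of $w$ observations and fresh randomness. Suppose that $\E[e^{s_1}]\le1$ when there is no change. Let $\tau=T_{\theta_0}/w$, $M_0=0$, and $M_j=(1+M_{j-1})e^{s_j}$. By induction $M_j\ge e^{S_j}$ for $j\ge1$. With no change, $M_j-j$ is a supermartingale, so
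\[
\gamma\,\Prob_{\theta_0}(\tau\le m)\le\E_{\theta_0}[M_{\tau\wedge m}]\le\E_{\theta_0}[\tau\wedge m].
\]
This gives the second condition in \eqref{eq:fa}, and letting $m\to\infty$ gives the first.

For any $C>0$ we have $S_j\ge\sum_{i\le j}\min(s_i,C)$. Wald's identity for this random walk gives
\begin{equation}\label{eq:wald}
\E_{\theta_1}[T_{\theta_0}]\le\frac{w(\log\gamma+C)}{\E_{\theta_1}[\min(s_1,C)]}
\end{equation}
whenever the denominator is positive. After a change at any time, a new block starts within $w$ observations, from a state $(S_j)^+\ge0$. So the worst-case delay exceeds the right side of \eqref{eq:wald} by at most $w$.

\subsubsection*{The null moment}

Let $\hat G=G(\hat\theta(y),\hat\theta(x))$ for independent samples $x,y$ of size $w$ from the same Gaussian distribution, and let $a=(w-1)/2$. Then $e^{\hat G}=(A_1+A_2+A_3)/(2\sqrt{A_1A_2})$, where $A_1,A_2\sim\chi^2_{w-1}$ and $A_3\sim\chi^2_1$ are independent. Divided by their sum, these variables have the Dirichlet$(a,a,\frac12)$ distribution. Since $w-2=2a-1$,
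\begin{equation}\label{eq:moment}
\E\big[e^{(w-2)\hat G}\big]=2^{1-2a}\,\frac{\Gamma(\frac12)^2\,\Gamma(2a+\frac12)}{\Gamma(a)^2\,\Gamma(\frac32)}
=2\,\frac{\Gamma(a+\frac12)}{\Gamma(a)}\,\frac{\Gamma(2a+\frac12)}{\Gamma(2a)}\le2\sqrt2\,a\le2w .
\end{equation}
Here we used the duplication formula and $\Gamma(t+\frac12)\le\sqrt t\,\Gamma(t)$.

For $r<G$, the test that draws a shadow sample and rejects when $\hat G>r$ is symmetric. Its power tends to one as $w\to\infty$, and by \eqref{eq:moment} its level is at most $2we^{-(w-2)r}$. Hence $I\ge G$.

\subsubsection*{Proof of Corollary~\ref{cor:shadow}}

By \eqref{eq:moment}, the increments \eqref{eq:incr} satisfy $\E_{\theta_0}[e^{s_1}]\le1$, so \eqref{eq:fa} holds. Under $\theta_1$, the variables $s_1/w$ are bounded below by $-1$ and converge in probability to $G$. Therefore $\E_{\theta_1}[\min(s_1,wG)]/w\to G$, and \eqref{eq:wald} with $C=wG$ gives the delay bound. The comparison with the optimum follows from Theorem~\ref{thm:delay}(i) and $I\le\min\{2G,G+\frac12\}$. \qed

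\subsection*{C: Small changes (Theorem~\ref{thm:main}(a))}

We use the coordinates
\[
z(\theta_0,\theta_1)=\Big(\frac{\Delta}{\sqrt{\sigma_0\sigma_1}},\ \sqrt2\log\frac{\sigma_1}{\sigma_0}\Big).
\]
They are invariant under changes of location and scale, and they change sign when the pair is reversed. Since $e^G=z_1^2/4+\cosh(z_2/\sqrt2)$, the limit $\rho\to0$ is the same as $z\to0$, and then $2G\sim|z|^2/2$. As $I\le2G$, it suffices to show that for each $\epsilon\in(0,1)$,
\begin{equation}\label{eq:local}
I\ge\Big(\frac{1-\epsilon}{1+\epsilon}\Big)^2\frac{|z|^2}2\qquad\text{for all sufficiently small }z .
\end{equation}

\subsubsection*{A signed kernel}

Let $N$ be a standard normal vector in $\R^2$. Let $\mathcal C$ be the space of continuous real functions on $\R^2$ that have a finite limit at infinity. We claim that there are a finite set $\mathcal O=-\mathcal O\subset\R^2$ containing $0$ and functions $\psi_o\in\mathcal C$, $o\in\mathcal O$, such that, with $q_o(\xi)=\E[\psi_o(\xi-N)]$,
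\begin{equation}\label{eq:kernel}
\psi_{-o}(\xi)=\psi_o(-\xi),\qquad\sum_o\psi_o=1,\qquad\inf_{o,\xi}q_o(\xi)>0,\qquad\E\sum_oq_o(N)|o-N|^2<\epsilon^2 .
\end{equation}
Take $\mathcal O$ to be a large, fine square grid. Let $q_o^*$ be the bilinear tent function at $o$ for $o\ne0$, and let $q_0^*=1-\sum_{o\ne0}q_o^*$. After mixing with a small multiple of the uniform distribution on $\mathcal O$, these functions satisfy the last two conditions in \eqref{eq:kernel}. Those conditions survive small uniform perturbations.

The functions $\xi\mapsto\E[\psi(\xi-N)]$ with $\psi\in\mathcal C$ are uniformly dense in $\mathcal C$. Indeed, they form a linear space containing the constants and every real Schwartz function with compactly supported Fourier transform. For one point $o$ of each pair $\pm o\ne0$, choose $\psi_o$ so that $q_o$ is close to $q_o^*$. Define $\psi_{-o}$ by reflection, and put $\psi_0=1-\sum_{o\ne0}\psi_o$. This proves the claim. The functions $\psi_o$ may take negative values.

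\subsubsection*{Averaging over the shadow sample}

For a block $x$ of size $w$ and a shadow sample $y$ from $\theta_0$, put
\[
V=\sqrt w\,z(\hat\theta(y),\hat\theta(x)),\qquad\xi=\sqrt w\,z(\theta_0,\hat\theta(x)),\qquad\eta=\sqrt w\,z(\theta_0,\hat\theta(y)).
\]
Direct substitution gives
\[
V=\big(\xi_1e^{-\eta_2/\sqrt{8w}}-\eta_1e^{-\xi_2/\sqrt{8w}},\ \xi_2-\eta_2\big).
\]
The distribution of $\eta$ is free of $\theta_0$ and converges to that of $N$. Let $q_{o,w}(\xi)$ be the expectation of $\psi_o(V)$ over $\eta$, with $\xi$ held fixed.

We claim that $q_{o,w}\to q_o$ uniformly. It suffices to check sequences $\xi^{(w)}$ that converge or tend to infinity. If $\xi^{(w)}\to\xi$, then $V$ converges in distribution to $\xi-N$. If $|\xi^{(w)}|\to\infty$, then along a subsequence either $|\xi_2^{(w)}|\to\infty$, or $\xi_2^{(w)}$ is bounded and $|\xi_1^{(w)}|\to\infty$. In both cases $|V|\to\infty$ in probability, so $q_{o,w}(\xi^{(w)})$ and $q_o(\xi^{(w)})$ both tend to $\psi_o(\infty)$. This proves the claim.

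For large $w$, the numbers $q_{o,w}(\xi)$ are therefore positive for all $\xi$ and sum to one. A detector that knows $\theta_0$ can draw an output $O\in\mathcal O$ with these probabilities. When $x$ comes from $\theta_1$,
\[
\Prob(O=o)=\E[\psi_o(V)] .
\]
Reversing the pair replaces $V$ by $-V$ in distribution, and hence replaces $O$ by $-O$.

\subsubsection*{The test}

The distribution of $O$ depends only on $z=z(\theta_0,\theta_1)$, so take $\theta_0=(0,1)$. The mean $m(z)=\E[O]$ is smooth, $m(0)=0$, and its Jacobian at zero is $\nabla m(0)=\E_{\theta_0}[O\ell^{\top}]$, where
\[
\ell=\Big(\sum_ix_i,\ \frac1{\sqrt2}\sum_i(x_i^2-1)\Big)
\]
is the score. Under $\theta_0$, the vector $\ell/\sqrt w$ has identity covariance, and $\ell/\sqrt w-\xi\to0$ in probability. So $(O,\ell/\sqrt w)$ converges in distribution to a pair $(O_\infty,N)$, and $\E|O_\infty-N|^2<\epsilon^2$ by \eqref{eq:kernel}. By uniform integrability and the Cauchy--Schwarz inequality, we can fix $w$ so that for every unit vector $e$,
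\[
e^\top\nabla m(0)\,e>(1-\epsilon)\sqrt w,\qquad\E_{\theta_0}[(e^\top O)^2]<(1+\epsilon)^2 .
\]

Now fix a small $z\ne0$. Put $e=z/|z|$, $t=(1-\epsilon)\sqrt w\,|z|$, and $\lambda=t/(1+\epsilon)^2$. Since $O$ is bounded, Taylor expansion shows that for $|z|$ small enough, uniformly in $e$,
\[
e^\top m(z)>t,\qquad\log\E_{\theta_0}[\exp(\pm\lambda e^\top O)]\le(1+\epsilon)^2\lambda^2/2 .
\]
Keep $e$ and $t$ fixed for all null distributions. Draw outputs $O_1,\ldots,O_k$ from $k$ blocks and reject when $|\sum_je^\top O_j|\ge kt$. This test is symmetric, because negating all outputs does not change the decision. Its power at $z$ tends to one as $k\to\infty$, and by the Chernoff bound its level is at most $2\exp\{-kt^2/(2(1+\epsilon)^2)\}$. Its length is $kw$, so \eqref{eq:local} follows. \qed

\subsection*{D: Large shifts of the mean (Theorem~\ref{thm:main}(b))}

Fix $0<c<\Delta^2/(4\sigma_0\sigma_1)$. Given data $x$ and a shadow sample $y$, both of size $n$, reject $\theta_0$ when
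\[
\frac{(\bar x-\bar y)^2}{4\sigma_0\,\hat\sigma(x)}\ge c,
\]
and use the same rule, with the same $c$, for every null distribution. Under $\theta_1$, the difference $\bar x-\bar y$ is $\N(\Delta,(\sigma_0^2+\sigma_1^2)/n)$. It is independent of $\sigma_0\hat\sigma(x)=\sigma_0\sigma_1B$, where $nB^2\sim\chi^2_{n-1}$. So the test is symmetric, and its power at the given pair tends to one.

With no change, the test rejects when $Z^2/2\ge ncB$, where $Z$ is standard normal and independent of $B$. Let $a=(n-1)/2$. The density of $B$ is at most $2(n/2)^at^{2a-1}/\Gamma(a)$, and $\Prob(Z^2/2\ge t)\le e^{-t}$. By Stirling's formula,
\[
\alpha\le\E[e^{-ncB}]\le\frac{2(n/2)^a}{\Gamma(a)}\cdot\frac{\Gamma(2a)}{(nc)^{2a}}=\exp\{-n(\log c+\tfrac12)+o(n)\}.
\]
Hence $I\ge\log(\Delta^2/(4\sigma_0\sigma_1))+\frac12$. By \eqref{eq:G}, this is the stated bound. \qed

\subsection*{E: Changes of variance (Theorem~\ref{thm:main}(c))}

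By Lemmas~\ref{lem:pivot} and~\ref{lem:U}, it remains to show that $I\ge\Dmin$ when $\Delta=0$. In that case $\Dmin=\frac12h(e^{-t_*})$, where $t_*=|\log(\sigma_1^2/\sigma_0^2)|>0$.

Let $n\ge3$ and $a=(n-1)/2$. Let $Y$ have the gamma distribution with shape $a$ and scale one, and put $W=\log(Y/a)$. To test a null distribution with variance $\sigma^2$, we use
\[
X=\log\frac{\sum_i(x_i-\bar x)^2}{2a\sigma^2}.
\]
If the data have variance $e^t\sigma^2$, then $X$ is distributed as $t+W$, whatever the means. So a test based on $X$ is symmetric if its power is even in $t$.

\subsubsection*{Mirroring the chi-square test}

With $J_\nu$ the Bessel function of the first kind, define
\[
H(y)=\int_0^{2\sqrt y}J_{2a-1}(u)\,du=\sum_{k\ge0}\frac{(-1)^ky^{a+k}}{k!\,(a+k)\,\Gamma(2a+k)}.
\]
Cooke's inequality \cite{cooke,gasper} states that $\int_0^xJ_\nu(u)\,du>0$ for all $x>0$ and $\nu>-1$. Hence $H\ge0$. Since $\E[Y^{a+k}]=\Gamma(2a+k)/\Gamma(a)$, termwise integration, justified by absolute convergence, gives for $c>0$
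\begin{equation}\label{eq:mirror}
\E[H(cY)]=\frac1{\Gamma(a)}\sum_{k\ge0}\frac{(-1)^kc^{a+k}}{k!\,(a+k)}=\Prob(Y\le c).
\end{equation}
Fix $-t_*<t_1<t_2<0$, and let $L$ be an independent variable with an infinitely differentiable density supported in $[t_1,t_2]$. Define the nonnegative continuous functions
\[
f(t)=\Prob(L\ge t),\qquad g(t)=f(-t),\qquad g_n(t)=\E[H(a^2e^{t+L})].
\]
Applying \eqref{eq:mirror} with $c=ae^{t+L}$ gives
\begin{equation}\label{eq:mirror2}
\E[g_n(t+W)]=\Prob(W-t\le L)=\E[f(W-t)]=\E[g(t-W)] .
\end{equation}

\subsubsection*{Uniform convergence of $g_n$}

The characteristic function $\chi(\omega)=\E[e^{i\omega W}]=a^{-i\omega}\Gamma(a+i\omega)/\Gamma(a)$ has no zeros. Write $g'(t)=\int p(\omega)e^{i\omega t}d\omega$ with $p$ integrable, and set
\[
r_n(t)=\int p(\omega)e^{i\omega t}\,\frac{\chi(-\omega)-\chi(\omega)}{i\omega\,\chi(\omega)}\,d\omega .
\]
For $|\omega|\ge1$ the fraction has modulus at most $2$, because $|\chi(-\omega)|=|\chi(\omega)|$. For large $n$ we have $\E|W|\le\frac12$. Then for $|\omega|\le1$ we get $|\chi(\omega)|\ge\frac12$ and $|\chi(-\omega)-\chi(\omega)|\le|\omega|$, so the same bound holds. The fraction tends to zero for each $\omega\ne0$, since $W\to0$ in probability. By dominated convergence, $\epsilon_n:=\sup_t|r_n(t)|\to0$.

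By Fubini's theorem and \eqref{eq:mirror2}, for every real $t$,
\[
\E[r_n(t+W)]=\E[g(t-W)]-\E[g(t+W)]=\E[(g_n-g)(t+W)] .
\]
The gamma scale family is complete, by uniqueness of Laplace transforms. So the continuous functions $g_n-g$ and $r_n$ coincide.

\subsubsection*{The test}

Since $t_2<0$, the functions $f$ and $g$ have disjoint supports, and $0\le f+g_n\le1+\epsilon_n$. Thus
\[
\phi=\frac{f(X)+g_n(X)}{1+\epsilon_n}
\]
is a test. By \eqref{eq:mirror2}, its power is $\big(\E[f(W+t)]+\E[f(W-t)]\big)/(1+\epsilon_n)$. This is even in $t$ and tends to one at $t=\pm t_*$. By the Chernoff bound, the level is at most $2\Prob(W\le t_2)\le2e^{-ah(e^{t_2})}$. So $I\ge\frac12h(e^{t_2})$, and we let $t_2\downarrow-t_*$. \qed

\subsection*{F: Proof of Theorem~\ref{thm:delay}}

By Theorem~\ref{thm:main}, $0<I<\infty$.

\subsubsection*{From procedures to tests}

Let $d=\E_{\theta_1}[T^\gamma_{\theta_0}]$. We need only consider large $\gamma$ with $d\le\log\gamma/I$. Put $n=\lceil(\log\gamma)^2\rceil$ and $p=1-2d/n$, so that $p\to1$. A \emph{run} applies $T^\gamma_\theta$ to fresh observations until it raises an alarm or has used $n$ observations. Successive runs are i.i.d.

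Define a test of length $\lceil k(d+1)\rceil$ that rejects $\theta$ if the first $k$ runs finish within this length and at least $pk$ of them end in an alarm. Its power is determined by the distribution of $T^\gamma_\theta$ under the data distribution, so it is symmetric by \eqref{eq:sym}. By \eqref{eq:fa}, its level is at most $2^k(n/\gamma)^{pk}$. At $(\theta_0,\theta_1)$, a run has mean length at most $d$ and ends in an alarm with probability at least $1-d/n>p$. So the power tends to one as $k\to\infty$, and \eqref{eq:I} gives
\[
I\ge\frac{p\log(\gamma/n)-\log2}{d+1}.
\]
This proves (i).

\subsubsection*{From tests to one procedure}

Let $\phi$ be a symmetric test of length $n_\phi$ with decision $Z\in\{0,1\}$. Its \emph{score} is $Z\log(1/\alpha_\phi)-\log2$. With no change, the exponential of the score has mean at most one. The mean score per observation is
\[
R_\phi(\theta_0,\theta_1)=\frac{\beta_\phi(\theta_0,\theta_1)\log(1/\alpha_\phi)-\log2}{n_\phi},
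\]
and $\sup_\phi R_\phi\ge I$ by \eqref{eq:I}.

Changing the second argument of $\beta_\phi$ changes its value by at most the total variation distance between the two data distributions. By symmetry the same holds for the first argument. So $R_\phi$ is continuous. For each rational $r$, the open sets $\{R_\phi>r\}$ cover $\{I>r\}$, and by Lindel\"of's theorem countably many of them suffice. Hence there is a single sequence of symmetric tests $\phi_1,\phi_2,\ldots$ with $\sup_kR_{\phi_k}\ge I$ at every pair.

For each $m$ we now build an increment in two stages, in the spirit of sequential design \cite{chernoff}.
\begin{enumerate}
\item Apply each of $\phi_1,\ldots,\phi_m$ to fresh data $l_m$ times, and let $\hat R_k$ be the average score per observation of $\phi_k$. The scores are bounded, so $l_m$ can be chosen such that $\E\max_{k\le m}|\hat R_k-R_{\phi_k}|\le1/m$ for all pairs. Let $\hat k$ be the first index that maximizes $\hat R_k$.
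\item Take $N_m$ further observations, where $N_m$ is a common multiple of the $m$ test lengths and is at least $m$ times the length of the first stage. Apply $\phi_{\hat k}$ repeatedly to these observations, and let the increment $s$ be the sum of these scores.
\end{enumerate}
Let $w_m$ be the total length of the two stages. The increment is bounded by a constant $C_m>0$. Its distribution is determined by the numbers $\beta_{\phi_k}(\theta_0,\theta_1)$, so it does not change when the pair is reversed. With no change, $\E[e^s\mid\hat k]\le1$. By Appendix~B, the procedure \eqref{eq:cusum} with these increments and $w=w_m$ is therefore symmetric and satisfies \eqref{eq:fa}. Moreover,
\[
\E_{\theta_1}[s]=N_m\,\E_{\theta_1}[R_{\phi_{\hat k}}]\ge N_m\Big(\max_{k\le m}R_{\phi_k}-\frac2m\Big),
\]
and $N_m/w_m\to1$. So $\liminf_m\E_{\theta_1}[s]/w_m\ge I$ at every pair.

Finally, let $m=m(\gamma)$ tend to infinity so slowly that $w_m+C_m=o(\log\gamma)$. This choice does not depend on the pair. By \eqref{eq:wald} with $C=C_m$, the EDD and the worst-case delay are at most $(1+o(1))\log\gamma/I$. Together with (i), this proves (ii). \qed

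\end{document}
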